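# The Memory Horizon of Deep Contractive Gaussian Reservoirs for Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The state that a recursive reservoir computes at a node summarizes the tree below it. We determine, up to constant factors, how many levels of that tree can be recovered from the state in the worst case, allowing any readout and exact real arithmetic. We consider Deep Tree Echo State Networks with $L\le N$ layers of $N$ tanh units, independent Gaussian weights, inter-layer gain above one and sufficiently small recursive gain. The inputs are non-positional trees of bounded degree and unrestricted height, with one-hot labels. For large $N$, with high probability, the answer is
$$\Theta\big(\min\{L+\log\log N,\ \log N\}\big).$$
In this regime, recalling $H$ levels takes $e^{O(H)}$ untrained units arranged in $O(H)$ layers, but $\exp(e^{\Omega(H)})$ units arranged in one layer. The separation is specific to trees: on sequences, the first layer of the same reservoir already determines the whole input.

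*Keywords:* Reservoir Computing, Deep Tree Echo State Networks, Depth Separation, Markovian Bias, Memory

## 1. Introduction

Recursive neural networks visit a tree from the leaves upward and compress each sub-tree into a vector of fixed size. In Reservoir Computing this encoder is drawn at random and never trained, so whatever it discards is lost to every learner placed on top of it. Gallicchio and Micheli introduced the Tree Echo State Network (TESN) [10] and its layered version, the DeepTESN [11]. They found experimentally that a given number of units performs better when it is arranged in layers. Their theorems concern stability, and they left the approximation capabilities of the model open.

The question studied here is whether layering lets an untrained reservoir keep information that a much wider shallow reservoir loses. Three ingredients bear on it: the *Markovian bias*, the *depth* of the reservoir, and the *sum aggregation* of the children.

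The *Markovian bias* of contractive networks means that trees with the same top levels receive nearby states [10, 20]. For learning, the converse matters as much: different top levels should give different states. On sequences over a finite alphabet, strong contraction can provide this at every depth, through a fractal code [19]. A similar organization has been observed in the first levels of trees [16]. We determine how far down it extends.

The effect of *depth* on memory has mostly been studied on sequences. Experiments show longer memory in higher reservoir layers [9], while general bounds on memory capacity are expressed through the total number of units [12]. For linear recurrent networks with freely chosen weights, Lizaire et al. [14] prove that depth provides memory at a lower cost in parameters. They also show that one layer with the same total number of units has the larger latent capacity.

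*Sum aggregation* has been analyzed for message-passing networks. With analytic activations and exact arithmetic, one unit suffices to match the Weisfeiler–Leman test [2, 5]. At finite precision, counting limits the number of levels that fit in a state [1]. The closest work to ours is by Davidson and Dym [7]. They construct trees on which the order of cancellation of a small perturbation of real labels doubles repeatedly. Their examples give nearby states, which an unrestricted readout could still tell apart.

We call *memory horizon* the number of top levels that the root state determines, whatever lies below them. For Gaussian DeepTESNs with inter-layer gain above one and small recursive gain, we prove that it has order $\min\{L+\log\log N,\log N\}$. Up to the logarithmic ceiling, the horizon is thus linear in the depth and only doubly logarithmic in the width. The upper bound comes from exactly equal states, so neither precision nor a stronger readout can overcome it. To the best of our knowledge, this is the first proof that layering gives an exponential saving of units for untrained reservoirs on trees.

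Several tools are borrowed. We use Gaussian conditioning [4], the kernel description of wide reservoirs [8], and the decorrelation of inputs by deep random networks [6, 17]. The trees of Theorem 3 adapt the idea of [7] to categorical labels. The main new step is Theorem 4, a quantitative controllability result for the whole stack of layers, whose proof uses a robust form of dimension expansion [15].

Section 2 fixes the model. Section 3 defines the horizon and states the main theorem. Section 4 derives it from four results on the separation and the collision of states, which are proved in Appendices A–D. Section 5 concludes the paper.

## 2. Deep Tree Echo State Networks

Trees are rooted and non-positional, and are identified up to isomorphism. Each node has at most $k\ge2$ children and carries one of $N_U\ge2$ one-hot labels. Two of the labels are named $a$ and $b$. We write $u(t_1,\dots,t_j)$ for the tree with root label $u$ and child sub-trees $t_1,\dots,t_j$. The truncation $t|_H$ keeps the nodes of depth at most $H$, the root having depth $0$.

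For $t=u(t_1,\dots,t_j)$, the reservoir of [11] sets $x^0(t)=u$ and computes, for $l=1,\dots,L$,
$$
s^l(t)=\sum_{i=1}^j x^l(t_i),\qquad p^l(t)=W^lx^{l-1}(t)+\hat W^ls^l(t),\qquad x^l(t)=\tanh p^l(t)\in\mathbb R^N. \tag{1}
$$
Absent children contribute the null state. The global state is $x(t)=(x^1(t),\dots,x^L(t))$, and we abbreviate (1) as $x(t)=F_u(\sum_i x(t_i))$. The TESN is the case $L=1$.

All weights are independent centered Gaussians. The entries of $W^1$ have variance $g^2$, those of $W^l$ for $l>1$ have variance $g^2/N$, and those of $\hat W^l$ have variance $\rho^2/N$.

**Standing assumptions.** The gains are fixed, with $g>1$ and $0<\rho\le\rho_0(k,g)$. The constant $\rho_0(k,g)\in(0,1/(6k^2)]$ is specified in Appendix A. We take $1\le L\le N$, with $N$ larger than a constant. All constants depend only on $k,N_U,g,\rho$. The letters $c,C$ denote positive constants that may change between occurrences.

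On $\mathbb R^N$ we use the inner product $\langle z,z'\rangle=N^{-1}\sum_iz_iz_i'$ and its norm $|z|$. On labels we use the Euclidean ones. For global states, $\|x\|=\max_l|x^l|$. With probability $1-O(1/N)$, the induced matrix norms satisfy
$$
\|W^l\|\le3g,\qquad \|\hat W^l\|\le3\rho,\qquad \|(\hat W^l)^{-1}\|\le N^5\qquad\text{for all } l. \tag{2}
$$
The first two bounds are standard. The third follows from $\Pr(\|G^{-1}\|\ge y\sqrt N)\le2.35/y$ for a standard Gaussian $N\times N$ matrix $G$ [18].

Put $\|z\|_*=\max_l(6g)^{-l}|z^l|$. Under (2), equation (1) gives
$$\|F_u(s)-F_u(s')\|_*\le\tfrac12\|F_u(s)-F_u(s')\|_*+3\rho\|s-s'\|_*.$$
Thus $F_u$ is $k^{-2}$-Lipschitz for $\|\cdot\|_*$, and
$$
t|_h=t'|_h\quad\Longrightarrow\quad |x^l(t)-x^l(t')|\le2(6g)^lk^{-h}. \tag{3}
$$
This is the form of the echo state property that we use. It defines the state of an infinite tree as the limit of the states of its truncations. The space of finite and infinite trees is compact, and the state map is continuous on it. We denote the set of all states by $S$, and the set of states of trees with root label $a$ by $S_a$.

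**Remark 1.** *For $l>1$ we have $\|W^l\|\approx2g$, so $g>1$ corresponds to an inter-layer scaling above $2$. The values selected experimentally in [11] lie between $3.88$ and $4.86$. Our reservoirs satisfy the necessary stability condition of [11]. For large $L$ they violate its sufficient condition, but they still satisfy (3).*

## 3. Memory Horizon

**Definition 1 (Memory Horizon).** *The margin of a reservoir at level $H$ and its memory horizon are*
$$
\mu_H=\inf\{\|x(t)-x(t')\|:\ t,t'\text{ finite},\ t|_H\ne t'|_H\},\qquad H^*=\sup\{H:\mu_H>0\}.
$$

If $H\le H^*$, every real function of $t|_H$ is a Lipschitz function of $x(t)$. If $H>H^*$, compactness gives two trees, possibly infinite, with different truncations at level $H$ and exactly the same state. No readout distinguishes them. Moreover, some binary function of $t|_H$ then cannot be approximated with uniform error below $1/2$ on finite trees by any continuous readout.

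**Theorem 1 (Horizon Law).** *Under the standing assumptions, with probability at least $1-N^{-1/2}$,*
$$
c\,\min\{L+\log\log N,\ \log N\}\ \le\ H^*\ \le\ C\,\min\{L+\log\log N,\ \log N\}. \tag{4}
$$

The proof is given in Section 4. Solving (4) for the size of the reservoir gives the following.

**Corollary 1 (Depth Separation).** *Let $H$ be large. Under the standing assumptions, each of the following holds with probability at least $1-N^{-1/2}$.*

1. *A reservoir with $L=\lceil CH\rceil$ layers of $N=\lceil e^{CH}\rceil$ units has $H^*\ge H$.*
2. *A reservoir with $L\le cH$ layers of $N\le\exp(e^{cH})$ units has $H^*<H$.*

The experiments of [11] compare reservoirs with the same total number $M$ of units. In that comparison, one layer has horizon $\Theta(\log\log M)$, whereas $\lceil\log M\rceil$ layers have horizon $\Theta(\log M)$.

**Remark 2.** *There is no such separation on sequences. Appendix A shows that first-layer states are bounded away from zero, and from each other when the root labels differ. By (2), the first layer of each $F_u$ is bi-Lipschitz on bounded sets. Applying these facts at the first position where two sequences differ, we see that on unary trees the first layer alone has infinite horizon.*

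**Remark 3.** *The upper bound also limits the readout of [11], which is a Lipschitz function of the sum of the states of all nodes. Let $H>H^*$. There are finite trees $T,T'$ with fixed, different truncations at level $H$ and arbitrarily close states. The trees $a(T,b(T'))$ and $a(T',b(T))$ then have arbitrarily close sums of states. However, the pattern $b(T)|_{H+1}$ occurs once more in the second than in the first. Such a readout therefore cannot count its occurrences.*

## 4. Separation and Collision of Reservoir States

The standing assumptions apply throughout this section. The first result gives the lower bound in (4). Passing from the children to the parent weakens a difference between two trees, and a constant number of further layers restores it to a fixed size.

**Theorem 2 (Separation).** *There is a constant $\sigma>0$ such that, with probability $1-O(1/N)$,*

1. *$\mu_H\ge\sigma$ for all $H\le c\min\{L,\log N\}$;*
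2. *$\mu_H>0$ for all $H\le c\log\log N$.*

The proof is given in Appendix A.

When too few layers are available, a small difference can instead be squared every two levels.

**Theorem 3 (Near Collision).** *Let $CL\le H\le N/C$. There are two different binary trees $t,t'$ of height $H$ and root label $b$, depending only on $H$, such that with probability $1-O(L/N)$*
$$
\|x(t)-x(t')\|\le\exp\big(-2^{\lfloor H/4\rfloor}\big).
$$

The proof is given in Appendix B.

Hence a fixed margin is possible for only $O(L)$ levels, however large the width is. To reach exact equality, we cancel the remaining difference with a sibling sub-tree. This requires trees with categorical labels to produce every small displacement of the state, in all $LN$ directions. Put $c_0=1/(4\log(6g))$.

**Theorem 4 (Quantitative Controllability).** *If $L\le c_0\log N$, then with probability $1-O(1/N)$ the set $S_a$ contains a closed ball of $\mathbb R^{LN}$ of radius*
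$$\exp\big(-C^L(\log N)^C\big).$$

The proof is given in Appendix C. The polylogarithmic dependence on $N$ is the source of the term $\log\log N$ in (4). A radius $e^{-N}$ would not separate deep from shallow reservoirs.

Finally, an elementary packing argument gives the ceiling.

**Theorem 5 (Logarithmic Ceiling).** *If (2) holds, then $H^*\le C\log N$.*

The proof is given in Appendix D.

*Proof of Theorem 1.* The lower bound follows by taking the better of the two parts of Theorem 2. Theorem 5 gives $H^*\le C\log N$, which settles the upper bound when $L>c_0\log N$.

Otherwise, take $H=\lceil C'(L+\log\log N)\rceil$. For a large constant $C'$, Theorem 3 applies, and its bound is smaller than the radius in Theorem 4. Let $y$ be the center of that ball. There are trees $T,T'$ with root label $a$ such that
$$x(T)=y,\qquad x(T')=y+x(t)-x(t').$$
The trees $a(t,T)$ and $a(t',T')$ have the same children sum, and hence the same state. Their truncations at level $H+1$ differ, because the only child sub-tree with root label $b$ is $t$ in one and $t'$ in the other. Thus $H^*\le H$. The total failure probability is $O(\log N/N)$. ∎

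## 5. Conclusions

For strongly contractive Gaussian reservoirs with inter-layer gain above one, layering changes which properties of a tree are present in the state at all. A shallow reservoir needs doubly exponential size to recall $H$ levels, while a deep one needs singly exponential size. This supports the advantage of layering reported in [11], and identifies a mechanism for it that has no counterpart on sequences.

The result is asymptotic and concerns worst-case inputs. Its positive part allows a general Lipschitz readout. It does not cover the uniform weights or the larger recursive gains used in the experiments of [11]. Extending the law up to the edge of stability, and finding the horizon for typical random trees, remain open.

## Appendix A. Proof of Theorem 2

### A.1. From the reservoir to a kernel

Define $\alpha^l(t)=(g\,x^{l-1}(t),\rho\,s^l(t))$ in the orthogonal direct sum of the two spaces. Then $|\alpha^l(t)|\le g+1$. For a vector $\alpha$ in a Euclidean space, let $\Psi\alpha\in L^2$ be the random variable $\tanh\langle\gamma,\alpha\rangle$, where $\gamma$ is a standard Gaussian vector of that space.

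**Lemma 1.** *Fix $l$ and a family of $q\le N$ finite trees that contains the sub-trees of its members. On an extension of the probability space, there are a standard Gaussian $N\times2q$ matrix $G$ and random vectors $\bar\alpha(t)\in\mathbb R^{2q}$, with the same Gram matrix as the $\alpha^l(t)$, such that $p^l(t)=G\bar\alpha(t)$ throughout the family.*

*Proof.* Condition on the lower layers, and take an orthonormal basis $f_i$ of the span of the $x^{l-1}(t)$. The vectors $W^lf_i/g$ are independent and have independent standard Gaussian entries.

Now process the trees by increasing height, applying Gram–Schmidt to the $s^l(t)$. Each new direction $\hat f_j$ is orthogonal to the earlier ones. It is determined by $W^l$ and the earlier products $\hat W^l\hat f_i$. Conditionally on these, $\hat W^l\hat f_j/\rho$ therefore has independent standard Gaussian entries.

Use all these vectors as the columns of $G$, inserting an independent Gaussian column whenever no new direction appears. Let $\bar\alpha(t)$ list the coordinates of $\alpha^l(t)$ in the two bases, with zeros at the inserted columns. ∎

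Put $L_0=\min\{L,\lfloor c_0\log N\rfloor\}$ and $\varepsilon=N^{-1/8}$.

**Lemma 2.** *With probability $1-O(1/N)$, for all $l\le L_0$ and all trees $t,t'$,*
$$
\big|\langle x^l(t),x^l(t')\rangle-\langle\Psi\alpha^l(t),\Psi\alpha^l(t')\rangle\big|\le\varepsilon. \tag{A.1}
$$

*Proof.* Let $h=\lfloor\frac12\log_kN\rfloor$. There are at most $e^{C\sqrt N}$ pairs of trees of height at most $h$, and each pair has $q\le C\sqrt N$ sub-trees. Apply Lemma 1 to one pair and one layer.

For fixed $\alpha,\alpha'\in\mathbb R^{2q}$, Hoeffding's inequality shows that $\langle\tanh G\alpha,\tanh G\alpha'\rangle$ is within $\varepsilon/4$ of $\langle\Psi\alpha,\Psi\alpha'\rangle$, except with probability $2e^{-cN\varepsilon^2}$. Both quantities are $C$-Lipschitz in $(\alpha,\alpha')$, except with probability $e^{-cN}$. A net of size $(C/\varepsilon)^{4q}$ gives error $\varepsilon/2$ uniformly over $|\alpha|,|\alpha'|\le g+1$. After a union bound over pairs and layers, the failure probability is at most $\exp(C\sqrt N\log N-cN^{3/4})$.

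For arbitrary trees, (3) shows that truncation at level $h$ changes $x^l$ and $\alpha^l$ by at most $C(6g)^lN^{-1/2}\le CN^{-1/4}$. ∎

The rest of this appendix is deterministic and assumes (A.1).

### A.2. Norms and angles

Let $\gamma$ be a scalar standard Gaussian. The function $V(y)=\mathbb E\tanh^2(y\gamma)$ is increasing for $y>0$, and $V(y)/y^2\to1$ as $y\to0$. Since $g>1$, we can fix $\sigma\in(0,1)$ with $V(g\sigma)>\sigma^2$. Induction on $l$ gives
$$
|x^l(t)|\ge\sigma,\qquad g\sigma\le|\alpha^l(t)|\le g+1. \tag{A.2}
$$

Expand $\tanh(y\gamma)/\sqrt{V(y)}$ in orthonormal Hermite polynomials, with coefficients $h_j(y)$. Only odd $j$ occur. Since tanh is not linear, there is $\beta\in(0,1)$ such that $h_1(y)^2\le1-\beta$ on $[g\sigma,g+1]$. We set
$$
\rho_0(k,g)=\min\Big\{\frac1{6k^2},\ \frac{g\sigma}{k}\sqrt{\beta/8}\Big\}.
$$

Suppose that $\alpha,\alpha'$ have norms in $[g\sigma,g+1]$ and cosine $r$. Then $\Psi\alpha,\Psi\alpha'$ have cosine $\sum_jh_j(|\alpha|)h_j(|\alpha'|)r^j$. Its modulus is at most $(1-\beta)|r|+\beta|r|^3$. It vanishes at $r=0$, and it is nondecreasing in $r$ by Gaussian integration by parts, because $\tanh'>0$.

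Fix two trees. Let $r_l$ be the cosine between their states in layer $l$, and let $\tilde r_l$ be the cosine between their vectors $\alpha^l$. The first component of $\alpha^l/|\alpha^l|$ has squared norm at least $1-(k\rho/g\sigma)^2\ge1-\beta/8$. Keeping only that component in the squared norm of the difference, or of the sum, of the two unit vectors gives
$$1\mp\tilde r_l\ge(1-\beta/8)(1\mp r_{l-1}).$$
For $0<y\le1/2$ we also have
$$1-(1-\beta)(1-y)-\beta(1-y)^3=y+\beta y(1-y)(2-y)\ge(1+3\beta/4)y.$$
Together with (A.1), these inequalities show that, for either sign and $0<y\le1/2$,
$$
1\mp r_{l-1}\ge y\quad\Longrightarrow\quad 1\mp\tilde r_l\ge y/2\ \text{ and }\ 1\mp r_l\ge(1+\beta/2)y-C\varepsilon. \tag{A.3}
$$
Since $r_0\in\{0,1\}$, we always have $r_l\ge-1/2$ and $\tilde r_l\ge-3/4$. Also, once $r_l\le1/2$, this persists in the higher layers, and $\tilde r_{l+1}\le3/4$. In particular,
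$$
|r_l|\le1/2\quad\text{for all } l\le L_0\text{ when the root labels differ.} \tag{A.4}
$$

### A.3. Sums of children

**Lemma 3.** *Let $\alpha_1,\dots,\alpha_j,\alpha_1',\dots,\alpha_{j'}'$, with $j,j'\le k$, have norms in $[g\sigma,g+1]$ and pairwise cosines at least $-3/4$. Put $\delta=1$ if $j\ne j'$. Otherwise put $\delta=\min_\pi\max_i|\alpha_i-\alpha'_{\pi(i)}|$, where $\pi$ ranges over permutations. Then*
$$\Big\|\sum_i\Psi\alpha_i-\sum_i\Psi\alpha_i'\Big\|_{L^2}^2\ge c\,\delta^C.$$

*Proof.* We may work in $\mathbb R^{2k}$. For fixed $j,j'$, the admissible configurations form a compact semialgebraic set. The left-hand side is at least a constant times
$$
f=\int_{|\gamma|\le1}\Big(\sum_i\tanh\langle\gamma,\alpha_i\rangle-\sum_i\tanh\langle\gamma,\alpha_i'\rangle\Big)^2d\gamma,
$$
which is real-analytic in the configuration.

If $f=0$, the integrand vanishes for all $\gamma$. No vector is zero and no two are opposite. On a generic line, distinct vectors therefore give functions $z\mapsto\tanh(\lambda z)$ with distinct nonzero $|\lambda|$. Such functions are linearly independent, as the complex pole nearest to the origin shows. Hence the two multisets coincide, and $\delta=0$.

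We conclude by the Łojasiewicz inequality [3, Theorem 6.4]: if $f,\delta$ are continuous subanalytic functions on a compact set and $f^{-1}(0)\subseteq\delta^{-1}(0)$, then $|f|\ge c|\delta|^C$. ∎

Let $\nu_H^l$ be the smaller of $1$ and $\inf\{|\alpha^l(t)-\alpha^l(t')|:t|_H\ne t'|_H\}$. Suppose that $t,t'$ have the same root label and that $t|_{H+1}\ne t'|_{H+1}$. Either their degrees differ, or every matching of their children contains a pair with different truncations at level $H$. Lemma 3 and (A.1) give
$$
|\alpha^l(t)-\alpha^l(t')|^2\ge\rho^2|s^l(t)-s^l(t')|^2\ge c(\nu_H^l)^C-C\varepsilon. \tag{A.5}
$$

### A.4. The two bounds

For part 1, we prove the following by induction on $H$, for a suitable integer constant $C_1$: if $t|_H\ne t'|_H$ and $C_1H\le l\le L_0$, then $r_l\le1/2$. By (A.2), this implies $|x^l(t)-x^l(t')|\ge\sigma$.

Different root labels are covered by (A.4), which settles $H=0$. For the inductive step, assume $C_1(H+1)\le L_0$ and take $l=C_1H+1$. Pairs that differ at level $H$ have $\tilde r_l\le3/4$, so $\nu_H^l\ge c$. By (A.5), pairs with the same root label that differ at level $H+1$ have $|\alpha^l(t)-\alpha^l(t')|\ge c$.

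The independence argument in Lemma 3 shows that, for admissible vectors, $\Psi\alpha$ and $\Psi\alpha'$ are proportional only if $\alpha=\alpha'$. Compactness and (A.1) now give $1-r_l\ge y_0$, with $y_0>0$ independent of $H$, $l$ and $N$. By (A.3), this lower bound grows by a factor $1+\beta/4$ per layer until it reaches $1/2$. That takes a constant number of layers, which determines $C_1$.

For part 2, use the first layer only. Different root labels give $|\alpha^1(t)-\alpha^1(t')|\ge1$. For a large constant $C_2$, induction with (A.5) gives $\nu_H^1\ge\exp(-C_2^H)$ as long as $\varepsilon\le\exp(-C_2^{H+1})$. In this range, Lemma 3 with $j=j'=1$ gives $\mu_H^2\ge c(\nu_H^1)^C-C\varepsilon>0$. The range includes all $H\le c\log\log N$. ∎

## Appendix B. Proof of Theorem 3

Let $J=\lfloor H/4\rfloor$. Let $t_0,t_0'$ be chains of height $H-2J$ in which every label is $b$, except that the leaf of $t_0$ has label $a$. Define
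$$
t_{j+1}=b\big(b(t_j,t_j),\,b(t_j',t_j')\big),\qquad t_{j+1}'=b\big(b(t_j,t_j'),\,b(t_j,t_j')\big).
$$
The trees $t=t_J$ and $t'=t_J'$ are different, have height $H$, and together have at most $3H$ distinct sub-trees.

Apply Lemma 1 to these sub-trees in every layer. By Chebyshev's inequality, with probability $1-O(L/N)$ the rows of each of the $L$ matrices satisfy $N^{-1}\sum_i\|G_i\|_2^4\le CH^2$. Assume this and (2).

Put $\delta_j=\|x(t_j)-x(t_j')\|$. Use the subscripts $+,-,0$ for $b(t_j,t_j)$, $b(t_j',t_j')$ and $b(t_j,t_j')$, respectively. Then $s_++s_--2s_0=0$, so
$$p^l_++p^l_--2p^l_0=W^l(x_+^{l-1}+x_-^{l-1}-2x_0^{l-1}).$$
Moreover, $\|s_\pm-s_0\|=\delta_j$, so $|\alpha_\pm^l-\alpha_0^l|\le C(6g)^L\delta_j$. In each coordinate, Taylor's formula gives
$$
|\tanh p_++\tanh p_--2\tanh p_0|\le|p_++p_--2p_0|+(p_+-p_0)^2+(p_--p_0)^2.
$$
Therefore $\Delta_l=|x_+^l+x_-^l-2x_0^l|$ satisfies
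$$\Delta_0=0,\qquad\Delta_l\le3g\Delta_{l-1}+CH(6g)^{2L}\delta_j^2.$$
Applying $F_b$ once more, we obtain $\delta_{j+1}\le\Gamma\delta_j^2$ with $\Gamma=HC^L$.

By (3), $\delta_0\le4(6g)^L2^{-H/2}$. Thus $\Gamma\delta_0\le1/e$ when $H/L$ exceeds a large constant. It follows that $\delta_J\le\Gamma\delta_J\le\exp(-2^J)$. ∎

## Appendix C. Proof of Theorem 4

We linearize the reservoir around a stationary infinite tree. We show that short products of its two Jacobians move a perturbation into every direction, and then realize combinations of these products by actual trees. Throughout, $L\le c_0\log N$, and we work on the events (2) and (A.1).

### C.1. Bounds on the derivatives

**Lemma 4.** *With probability $1-O(1/N)$, every coordinate of every $p^l(t)$ has modulus at most $C(6g)^L\sqrt{\log N}$.*

*Proof.* Fix a layer $l$ and a unit $i$. Let $\tilde x^l,\tilde s^l$ be computed with row $i$ of $W^l$ and of $\hat W^l$ set to zero. In the unnormalized Euclidean norm, $e=\sup_t\|x^l(t)-\tilde x^l(t)\|_2$ satisfies $e\le1+3k\rho e$. Hence $e\le2$, and $p_i^l(t)$ is within $1$ of
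$$Z(t)=(W^lx^{l-1}(t))_i+(\hat W^l\tilde s^l(t))_i.$$

Condition on all weights outside the two rows, assuming that they satisfy the first two bounds in (2). Then $Z$ is a centered Gaussian process. The variables $Z(t|_0)$ are $N_U$ in number and have variance at most $g^2$. There are at most $\exp(Ck^h)$ increments $Z(t|_{h+1})-Z(t|_h)$. By (3) for the modified reservoir, each has standard deviation at most $C(6g)^Lk^{-h}$.

A union bound shows that, except with probability $O(N^{-3})$,
$$\sup_t|Z(t)|\le C(6g)^L\sum_{h\ge0}k^{-h}\sqrt{k^h+\log N}\le C(6g)^L\sqrt{\log N}.$$
Finally take a union bound over $l$ and $i$. ∎

Put
$$\Lambda=C_3(6g)^L\log N,\qquad\kappa=e^\Lambda,$$
where $C_3$ is a large constant. In particular, $\Lambda\ge2^L$ and $\kappa\ge2LN(6g)^L$. It suffices to find a ball of radius $\exp(-\Lambda^C)$.

The first and second derivatives of $F_u$ are bounded by $C^L\sqrt N\le\kappa$. Its inverse on $(-1,1)^{LN}$ is
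$$F_u^{-1}(x)^l=(\hat W^l)^{-1}(\operatorname{artanh}x^l-W^lx^{l-1}),\qquad x^0=u. \tag{C.1}$$
By Lemma 4, the derivative of $F_u^{-1}$ is bounded by $\kappa$ on a cube containing the $1/\kappa$-neighborhood of $S$.

Both maps are *triangular*: layer $l$ of the output depends only on the first $l$ layers of the input. Perturbations may have very different sizes in different layers, so we measure them with boxes. For $v\in\mathbb R^{LN}$ with $v^1\ne0$, put
$$d_l(v)=\max_{i\le l}|v^i|,\qquad Q(v)=\{z:|z^l|\le d_l(v)\text{ for all }l\}.$$
For every block lower triangular matrix $T$,
$$TQ(v)\subseteq\|T\|Q(v),\qquad Q(Tv)\subseteq\|T\|Q(v). \tag{C.2}$$

### C.2. A stationary tree

Let $s^*$ be the unique solution of $s^*=F_a(s^*)+F_b(s^*)$. For $u\in\{a,b\}$, the vector $x_u=F_u(s^*)$ is a state. It belongs to the infinite tree with root label $u$ in which every node has one child labeled $a$ and one labeled $b$. Let $p_u^l$ be the pre-activations at its root, and put
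$$
q_{u,i}^l=\cosh^2p_{u,i}^l,\qquad\lambda_i^l=\log(q_{a,i}^l/q_{b,i}^l),\qquad D_u^l=\operatorname{diag}(1/q_{u,i}^l),\qquad A_u^l=D_u^l\hat W^l.
$$
The Jacobian $J_u$ of $F_u$ at $s^*$ is block lower triangular. Its diagonal blocks are the $A_u^l$, and its $(l,l-1)$ block is $D_u^lW^lA_u^{l-1}$. The matrices $J_u,A_u^l,D_u^l,\hat W^l$ and their inverses all have norm at most $\kappa$.

For layers $l'<l$ and $N\times N$ matrices $X,Y$, define
$$
\operatorname{def}_{l,l'}(Y,X)=\max_{u\in\{a,b\}}\|D_u^lYA_u^{l'}+A_u^lX-XA_u^{l'}\|.
$$

**Lemma 5.** *For every fixed $\theta>0$ there is a constant $\tau>0$ such that, with probability $1-O(1/N)$, the following hold.*

1. *For each $l$, every interval of length $\tau$ contains at most $\theta N$ of the numbers $1/(1+e^{\lambda_i^l})$.*
2. *$\operatorname{def}_{l,l'}(0,X)\ge\kappa^{-C}\|X\|$ for all $l'<l$ and all $X$.*
3. *$\operatorname{def}_{l,l-1}(W^l,X)\ge\kappa^{-C}$ for all $l\ge2$ and all $X$.*

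*Proof.* Fix $l$ and drop its superscript. Condition on the lower layers and on $\hat W$, assuming that they satisfy the bounds already established.

*A density bound.* Put $\xi_u=Wx_u^{l-1}$. By (A.2) and (A.4), the pairs $(\xi_{a,i},\xi_{b,i})$ are independent Gaussians with density at most $C$. The pre-activations solve
$$p_u=\xi_u+\hat W(\tanh p_a+\tanh p_b).$$
In the Euclidean norm of $\mathbb R^{2N}$, the map $\xi\mapsto p-\xi$ is Lipschitz with constant $6\rho/(1-6\rho)\le1/2$. Fix an index set $I$ and the pairs $\xi_i$ with $i\notin I$. The map $(\xi_i)_{i\in I}\mapsto(p_i)_{i\in I}$ then has a $2$-Lipschitz inverse. Hence the pairs $p_i=(p_{a,i},p_{b,i})$, $i\in I$, have joint density at most $C^{|I|}$.

For $\tau\le1$, the part of $[-R,R]^2$ on which $\lambda_i$ lies in a given interval of length $\tau$ has area at most $CR\sqrt\tau$.

*Part 1.* Since $|p_u|\le C$, at most $\theta N/2$ pairs lie outside $[-R,R]^2$, for a constant $R=R(\theta)$. On the remaining pairs $\lambda_i$ is bounded, and $\lambda\mapsto1/(1+e^\lambda)$ is bi-Lipschitz on bounded sets. Take a union bound over $O(1/\tau)$ intervals of length $2\tau$ and over index sets of size $\lceil\theta N/2\rceil$. The failure probability is at most $C\tau^{-1}2^N(C_\theta\sqrt\tau)^{\theta N/2}$, which is exponentially small for a small constant $\tau$.

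*Part 2.* Use the area bound with $R=C\sqrt N$. With probability $1-O(1/N)$, for all $i,j$ and all $l'<l$,
$$|\lambda_i^l|\ge N^{-10},\qquad|\lambda_i^l-\lambda_j^{l'}|\ge N^{-10}. \tag{C.3}$$
The first bound also holds for $l=1$. We may further assume that $|\hat W_{21}^l|\ge N^{-3}$ for all $l$.

Use primes for layer $l'$. Let $\delta=\operatorname{def}_{l,l'}(Y,X)$ and $B=\hat WX\hat W'^{-1}$. Multiply the matrices in the definition of $\delta$ by $D_u^{-1}$ on the left and by $A_u'^{-1}$ on the right. Entrywise, this gives
$$
Y_{ij}+q_{u,j}'B_{ij}-q_{u,i}X_{ij}=O(\kappa^2\delta),\qquad u=a,b. \tag{C.4}
$$
Eliminating $B_{ij}$ gives
$$
(q_{a,i}q_{b,j}'-q_{b,i}q_{a,j}')X_{ij}=(q_{b,j}'-q_{a,j}')Y_{ij}+O(\kappa^3\delta). \tag{C.5}
$$
By (C.3), both parentheses have modulus between $\kappa^{-C}$ and $\kappa^C$. Taking $Y=0$ proves part 2.

*Part 3.* Let $l'=l-1$. With the matrices $D_u,A_u,A_u'$ held fixed, $\mathcal N(Y)=\inf_X\operatorname{def}_{l,l-1}(Y,X)$ is a seminorm. Choose a Euclidean unit vector $z$ orthogonal to $x_a^{l-1}$ and $x_b^{l-1}$. Let $Y$ have first row $z^{\mathsf T}$ and all other rows zero.

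By (C.4) and (C.5), all rows of $X$ and $B$ except the first are $O(\kappa^C\delta)$. The first row of $X$ has norm at least $\kappa^{-C}-\kappa^C\delta$. On the other hand, the second row of the identity $\hat WX=B\hat W'$ shows that $\hat W_{21}$ times the first row of $X$ is $O(\kappa^C\delta)$. Hence $\mathcal N(Y)\ge\kappa^{-C}$.

Write $W=W_0+\chi Y$, where $\chi$ is Gaussian with variance $g^2/N$ and independent of $W_0$. The vectors $\xi_u$ do not depend on $\chi$, so neither does the seminorm $\mathcal N$. By the triangle inequality, the set of $\chi$ with $\mathcal N(W_0+\chi Y)\le\eta$ has diameter at most $2\eta\kappa^C$. Taking $\eta=\kappa^{-C'}$, with $C'$ large, proves part 3. ∎

### C.3. Spanning one layer

For a word $w$ over $\{a,b\}$, let $A_w^l$ and $J_w$ denote the corresponding matrix products. The empty word gives the identity. We write $\operatorname{aco}$ for the absolutely convex hull.

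**Lemma 6.** *With probability $1-O(1/N)$, for every $l$ and every unit vector $y\in\mathbb R^N$, the unit ball of $\mathbb R^N$ is contained in*
$$\exp(\Lambda^C)\operatorname{aco}\{A_w^ly:|w|\le C\log N\}.$$

*Proof.* We drop the superscript $l$ and write $\|\cdot\|_F$ for the Frobenius norm.

*Step 1: sparse subspaces.* Call an orthogonal projection *sparse* if its range has an orthonormal basis of vectors with at most $\theta N$ nonzero entries each. For a small absolute constant $\theta$, the following holds except with probability $e^{-cN}$. For $1\le m\le N/2$, all sparse projections $\Pi,\tilde\Pi$ with ranks in $[m/2,3m/2]$ satisfy
$$
\|(I-\tilde\Pi)Z\Pi\|_F\ge\rho\sqrt m/10,\qquad Z\in\{\hat W,\hat W^{\mathsf T}\}. \tag{C.6}
$$
Indeed, for a fixed pair the squared norm is $\rho^2/N$ times a chi-square variable with at least $mN/8$ degrees of freedom. The norm is therefore at least $\rho\sqrt m/4$, except with probability $e^{-mN/128}$. For small $\theta$ and given ranks, the pairs of bases have a net of size $e^{3mN/1000}$ that approximates every basis vector within $1/200$. Since $\|Z\|\le3\rho$, passing to the net changes the norm by at most $0.08\rho\sqrt m$. A union bound proves (C.6). We use Lemma 5 with this $\theta$.

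*Step 2: expansion.* Let $V$ be a proper nonzero subspace, with orthogonal projection $P$. Put $P^\perp=I-P$, $m=\min\{\dim V,N-\dim V\}$ and $\omega=\kappa^{-10}$. We claim that, for a small constant $\delta>0$, one of the matrices $P^\perp A_uP$ has more than $\delta m$ singular values above $\omega$.

Call a matrix *$(j,\eta)$-small* if it is the sum of a matrix of rank at most $j$ and a matrix of norm at most $\eta$. If the claim fails, both matrices $P^\perp A_uP$ are $(\delta m,\omega)$-small.

Let $P_1$ project onto $A_aV$. Then $P^\perp P_1=P^\perp A_aPA_a^{-1}P_1$ is $(\delta m,\kappa\omega)$-small. So is $P_1^\perp P$, which has the same singular values because the two subspaces have the same dimension. Hence $P^\perp A_a^{-1}P=P^\perp A_a^{-1}P_1^\perp P$ is $(\delta m,\kappa^2\omega)$-small.

Let $\tilde P$ project onto $\hat WV$, and let $\Omega=\operatorname{diag}(e^{\lambda_i})$. We have
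$$\Omega=A_bA_a^{-1}=\hat W(A_a^{-1}A_b)\hat W^{-1}.$$
Insert $I=P+P^\perp$ between the factors, and use $\tilde P^\perp\hat WP=0$ and $P^\perp\hat W^{-1}\tilde P=0$. This shows that $P^\perp\Omega P$ and $\tilde P^\perp\Omega\tilde P$ are $(2\delta m,2\kappa^5\omega)$-small. Since $\Omega$ is symmetric, its commutators with $P$ and $\tilde P$ are $(4\delta m,4\kappa^5\omega)$-small.

Put $\Delta=(I+\Omega)^{-1}$. Then $\|\Delta\|\le1$ and $[\Delta,P]=-\Delta[\Omega,P]\Delta$. This commutator is small with the same parameters, and its norm is at most $2$. The same holds for $\tilde P$. Consequently,
$$\|[\Delta,P]\|_F^2\le17\delta m,\qquad\|[\Delta,\tilde P]\|_F^2\le17\delta m.$$

If $\dim V\le N/2$, set $(\Pi,\tilde\Pi,Z)=(P,\tilde P,\hat W)$. Otherwise set $(\Pi,\tilde\Pi,Z)=(\tilde P^\perp,P^\perp,\hat W^{\mathsf T})$. In both cases the projections have rank $m$, and $(I-\tilde\Pi)Z\Pi=0$.

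Group the diagonal entries $\Delta_i$ by a grid of mesh $\tau$ with a uniformly random offset. By Lemma 5, each group has at most $\theta N$ members. Let $X$ be $\Pi$ with all entries between different groups deleted. Then
$$
\mathbb E\|\Pi-X\|_F^2\le\tau^{-1}\sum_{i,j}\Pi_{ij}^2|\Delta_i-\Delta_j|\le\tau^{-1}\|\Pi\|_F\|[\Delta,\Pi]\|_F\le m\sqrt{17\delta}/\tau.
$$
Fix an offset for which this bound holds. The spectral projection $\Pi'$ of $X$ for $[1/2,\infty)$ is block diagonal, and hence sparse. It is a nearest orthogonal projection to $X$ in Frobenius norm. Thus, for $\delta$ small,
$$\|\Pi-\Pi'\|_F\le2\|\Pi-X\|_F\le10^{-3}\sqrt m.$$
The ranks of $\Pi$ and $\Pi'$ differ by at most $\|\Pi-\Pi'\|_F^2$. Construct $\tilde\Pi'$ in the same way. Then $\|(I-\tilde\Pi')Z\Pi'\|_F\le0.006\rho\sqrt m$, which contradicts (C.6). This proves the claim.

*Step 3: iteration.* Suppose that the unit ball of $V$ lies in $K\operatorname{aco}\{A_wy:|w|\le j\}$. Adjoin to $V$ the left singular vectors provided by the claim. Each unit vector in their span equals $A_uz-PA_uz$ for some $z\in V$ with $|z|\le1/\omega$. The unit ball of the enlarged space therefore lies in $\kappa^{12}K\operatorname{aco}\{A_wy:|w|\le j+1\}$.

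Each step increases the dimension by more than $\delta m$. Starting from $V=\mathbb Ry$, we reach $\mathbb R^N$ in $C\log N$ steps. ∎

### C.4. Spanning all layers

Assume from now on the conclusions of Lemmas 4–6. The rest of the proof is deterministic. Put $\mathcal C_n(v)=\operatorname{aco}\{J_wv:|w|\le n\}$.

**Lemma 7.** *There are $n\le\Lambda^C$ and $K\le\exp(\Lambda^C)$ such that $Q(v)\subseteq K\,\mathcal C_n(v)$ for every $v$ with $v^1\ne0$.*

*Proof.* Divide layer $l$ by $d_l=d_l(v)$, so that $Q(v)$ becomes the unit ball. The $(l,i)$ block of $J_u$ is multiplied by $d_i/d_l\le1$, and $\|J_u\|\le\kappa$ still holds. In the new coordinates $|v^1|=1$. For each $l\ge2$, either $|v^l|=1$ or the ratio $\zeta=d_{l-1}/d_l$ equals $1$.

We prove the inclusion for the first $l$ layers by induction, with parameters $K_l,n_l$. Lemma 6 gives $l=1$. For the inductive step, discard the layers above $l$. Let $v'$ and $J_u'$ denote the parts of $v$ and $J_u$ in the layers below $l$.

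Lift each coordinate vector of the lower layers to $K_{l-1}\mathcal C_{n_{l-1}}(v)$, and extend linearly. This gives a linear map $M=(M^1,\dots,M^{l-1})$ into layer $l$ such that
$$(z,Mz)\in\kappa K_{l-1}\,\mathcal C_{n_{l-1}}(v)\qquad\text{whenever }\|z\|\le1.$$
Define $E_u$ by
$$J_u(z,Mz)-(J_u'z,MJ_u'z)=(0,E_uz).$$
For $\|z\|\le1$, the vectors $(0,E_uz)$ and $(0,v^l-Mv')$ belong to $2\kappa^2K_{l-1}\mathcal C_{n_{l-1}+1}(v)$. We show that one of them has norm at least $\kappa^{-CL}$.

Let $e=\max_u\|E_u\|$. The $i$-th block of $E_u$ is
$$
J_u^{l,i}+A_u^lM^i-M^iA_u^i-\sum_{i<j<l}M^jJ_u^{j,i}.
$$
For $i=l-1$ the first term is $\zeta D_u^lW^lA_u^{l-1}$. Part 3 of Lemma 5, with $X=M^{l-1}/\zeta$, gives $\zeta\le\kappa^Ce$. Since $\|J_u^{l,i}\|\le\kappa\zeta$ for all $i<l$, part 2 gives
$$\|M^i\|\le\kappa^C\Big(e+\sum_{j>i}\|M^j\|\Big).$$
Downward induction on $i$ yields $\|M\|\le\kappa^{CL}e$. If $e\le\kappa^{-C'L}$ for a large constant $C'$, then $\zeta<1$ and $\|M\|\le1/2$. In that case $|v^l|=1$ and $|v^l-Mv'|\ge1/2$. This proves the assertion.

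On vectors supported in layer $l$, the matrix $J_u$ acts as $A_u^l$. By Lemma 6, the unit ball of that layer lies in $K_{l-1}\exp(\Lambda^C)\,\mathcal C_{n_l}(v)$, with $n_l\le n_{l-1}+C\log N$.

Finally, write a general vector of the unit ball as $(z,Mz)+(0,y-Mz)$. Here $|Mz|\le K_{l-1}\kappa^{n_{l-1}+1}$ and $n_{l-1}\le CL\log N$. Hence we may take $K_l\le K_{l-1}^2\exp(\Lambda^C)$, with $C$ independent of $l$. It follows that $\log K_L\le2^L\Lambda^C\le\Lambda^{C+1}$. ∎

### C.5. From linear combinations to trees

*Step 1: integer coefficients.* Fix $v$ with $v^1\ne0$, and put $Q=Q(v)$ and $v_j=J_a^jv$. By (C.2), and by contraction in $\|\cdot\|_*$ applied to the first $l$ layers for each $l$,
$$Q(v_{j-1})\subseteq\kappa Q(v_j),\qquad Q(v_j)\subseteq\kappa2^{-j}Q.$$
Let $R=2^{n+1}\kappa^n$, which is at least $\sum_{|w|\le n}\|J_w\|$, and let $B=\lceil R\kappa K\rceil$.

By Lemma 7, a point of $RQ(v_{j-1})$ is a combination of the $J_wv_j$, $|w|\le n$, with coefficients in $[-B,B]$. Rounding the coefficients to integers leaves a remainder in $RQ(v_j)$. After $j_0$ such steps, every point of $Q$ is an integer combination of the vectors $J_wJ_a^jv$, with coefficients in $[-B,B]$, up to a remainder in $\eta Q$. Here $\eta=R\kappa2^{-j_0}$.

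Adding the fixed vector
$$\bar z=B\sum_{j=1}^{j_0}\sum_{|w|\le n}J_wJ_a^jv$$
makes all the coefficients nonnegative. Put $m=\lceil\log_2(Bj_02^{n+2})\rceil$. Up to a remainder in $\eta Q$, every point of $\bar z+Q$ is then a sum of at most $2^m$ vectors $J_wv$ with $|w|\le n+j_0$.

Since $m\le\Lambda^C+\log_2j_0$, we can choose $j_0\le\Lambda^{C'}$ so that $\eta\le\kappa^{-2m-5}$. None of $j_0,m,\eta$ depends on $v$.

*Step 2: a small perturbation realized by trees.* Put $\varphi_u(z)=F_u(s^*+z)-F_u(s^*)$. Let $\varphi_w$ be the composition along a word $w$, so that $\varphi_w(0)=0$ and its derivative at $0$ is $J_w$. If $s^*+z\in S+S$, then also $s^*+\varphi_u(z)\in S+S$. For example,
$$s^*+\varphi_a(z)=F_a(s^*+z)+x_b.$$

Take $v=\varphi_a^i(x_a-x_b)$, with $i$ chosen below. Since $s^*+x_a-x_b=2x_a$, all the vectors $s^*+\varphi_w(v)$ belong to $S+S$. Contraction, (A.2), (A.4) and the Lipschitz bound for $F_a^{-1}$ give
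$$\|v\|\le\kappa2^{-i},\qquad|v^1|\ge\sigma\kappa^{-i}. \tag{C.7}$$

*Step 3: adding perturbations.* Define $\Theta_0=F_a$ and
$$\Theta_{j+1}(\mathbf s,\mathbf s')=F_a\big(\Theta_j(\mathbf s)+\Theta_j(\mathbf s')\big).$$
The map $\Theta_m$ has $2^m$ arguments and sends $(S+S)^{2^m}$ into $S$. Let $y^*$ be its value at $(s^*,\dots,s^*)$. By symmetry, all its partial derivatives there equal one matrix $T$. This matrix is block lower triangular, and $\|T^{\pm1}\|\le\kappa^{m+1}$.

Given a sum $\sum_wJ_wv$ from Step 1, use the vectors $s^*+\varphi_w(v)$ as arguments, with their multiplicities. Fill the remaining arguments with $s^*$. The resulting state is
$$y^*+T\sum_wJ_wv+\text{remainder}.$$
As a function of $v$, this state is triangular. It is a composition of at most $\Lambda^C$ stages, each with first and second derivatives bounded by $4\kappa$ in the maximum norm over its arguments. Layer $l$ of the remainder is therefore at most $\exp(\Lambda^C)d_l(v)^2$. The remainder thus lies in $\exp(\Lambda^C)\|v\|Q$. By (C.7), it lies in $\eta Q$ for a suitable $i\le\Lambda^{C''}$, for which also $\|v\|\le1$.

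Put $y_0=y^*+T\bar z$ and $r=\kappa^{-m-3}$. By (C.2), $TQ\supseteq\kappa^2rQ$. The errors from Steps 1 and 3 together lie in $2\kappa^{m+1}\eta Q\subseteq rQ$. Hence $y_0+\kappa^2rQ\subseteq S+rQ$. Choosing $y_1\in S\cap(y_0+rQ)$, we obtain
$$y_1+\kappa rQ\subseteq S+rQ. \tag{C.8}$$

*Step 4: removing the error.* We finish with the usual covering argument for attractors of contractions (cf. [13]). Let $x_0\in S$ be the fixed point of $x\mapsto F_a(x+y_1)$, and let $\mathcal B=x_0+rQ$. This box lies in the $1/\kappa$-neighborhood of $S$. For $x\in\mathcal B$, equations (C.2) and (C.8) give
$$F_a^{-1}(x)\in x_0+y_1+\kappa rQ\subseteq\mathcal B+S.$$
Thus $x=F_a(x'+y)$ for some $x'\in\mathcal B$ and $y\in S$.

Repeat this decomposition for $x'$, and continue indefinitely. We obtain an infinite chain of nodes labeled $a$, with one further sub-tree attached to each node. By contraction, the state of this tree is exactly $x$. Therefore $\mathcal B\subseteq S_a$. By (C.7), $\mathcal B$ contains a ball of radius $r|v^1|\ge\exp(-\Lambda^C)$. ∎

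## Appendix D. Proof of Theorem 5

Under (2), every coordinate of a pre-activation has modulus at most $C\sqrt N$. By the formula (C.1), $F_a^{-1}$ is Lipschitz on $S$ with constant $\kappa_1=\exp(C\sqrt N)$.

Let $T_h$ count the binary trees of height at most $h$ with labels in $\{a,b\}$. Then $T_0=2$ and $T_{h+1}\ge T_h^2$. For $H\ge1$, there are thus $M\ge2^{2^{H-1}-1}$ different trees $t_1,\dots,t_M$ with root label $b$ and height less than $H$.

Suppose that $\mu_H>0$. The maps $\psi_i(x)=F_a(x+x(t_i))$ send $S_a$ into itself, and shrink distances by a factor of at most $\kappa_1$. Their images are at least $\mu_H$ apart, because $a(t_i,T)|_H$ determines $i$ whenever $T$ has root label $a$.

Apply all compositions of $j$ of these maps to one point. We obtain $M^j$ points of the unit ball of $\mathbb R^{LN}$, at mutual distance at least $\mu_H\kappa_1^{-j}$. Comparing volumes gives $M^j\le(1+2\kappa_1^j/\mu_H)^{LN}$. Letting $j\to\infty$, we find $M\le\kappa_1^{LN}$. Since $L\le N$, this yields $2^H\le CN^{5/2}$, and hence $H\le C\log N$. ∎
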